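\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\bR}{\mathbb R}
\newcommand{\mH}{\mathcal H}
\newcommand{\mD}{\mathcal D}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{A Short Proof of Exact Controllability for the Wave Equation
on the Lasso Graph with Two Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The wave equation with a real integrable potential is
considered on a ring of length $2a$ with an attached edge of length $l$. A
Neumann control acts at the boundary vertex and a jump control at the interior
vertex. Avdonin, Edward and Zhao proved that this system is exactly controllable
in the energy space in every time $T\geq 2(a+l)$. We give a short,
self-contained proof of their theorem, including the case $T=2(a+l)$ and a bound
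on the controls that is independent of $T$. The trajectory is built directly
from d'Alembert's formula, used in both the $t$ and the $x$ direction. No
spectral theory or moment problem is needed.

\section{Introduction}

Whether waves on a metric graph can be steered from rest to an arbitrary state
depends on the topology of the graph. On a tree it is enough to act at all
boundary vertices except one, see \cite{DZ}, \cite{AZ1} and references therein.
Once the graph has a cycle, boundary controls no longer suffice
\cite[Ch.~VII]{AI}. Avdonin, Edward and Zhao \cite{AEZ} showed that on the lasso
graph exact controllability is restored by one more control, which prescribes a
jump at the interior vertex. Our purpose is to give a short proof of this
result, the main theorem of their paper.

The proof in \cite{AEZ} has two stages. In the first, the solution is expanded
in reflected waves with Goursat kernels, and the final shape and the final
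velocity are controlled separately. This leads to Volterra equations whose form
depends on the lengths of the edges. In the second, these two results are
rewritten as moment problems for the eigenfrequencies of the graph and then
combined. The same scheme is followed for general graphs in \cite{AZ2},
\cite{AE}, and for delta-prime vertex conditions in \cite{AEL}. For controls
distributed over open subsets of a graph, a multiplier argument is given in
\cite{ADJL}.

We use neither stage. We construct a trajectory joining the initial and final
states, and read off the controls at the end. The idea of finding such a
trajectory by exchanging the roles of $x$ and $t$ goes back to Cirin\`a
\cite{Ci}. It was developed by Li and his coauthors, for a single string in
\cite{LY} and for trees in \cite{GL}, and it is related to the flatness
approach, see, e.g., \cite{PR}. On networks with cycles it has been used for
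nodal profile control \cite{LRW}. Our contribution is to observe that the jump
control lets this method pass through the cycle, and to carry it out for
integrable potentials in time exactly $2(a+l)$. For the last point we adjust the
value of a solution at one point by a narrow pulse. We learned this device from
\cite[Lemma 1]{AEZ}, although we use no result of that paper.

We keep the notation of \cite{AEZ}. The lasso $\Omega$ has the edge $e_1=(0,l)$
and a ring whose two halves $e_2,e_3$ are copies of $(0,a)$. The three edges
meet at $x=0$, and $e_2,e_3$ meet again at $x=a$. We write $u_j=u|_{e_j}$, and
$\partial u_j$ for the derivative along $e_j$ directed away from the vertex in
question. The potential $q\in L^1(\Omega)$ is real, so we may take all functions
to be real.

\medskip
{\bf Problem.} The controls $f_1,f_2$ enter the following initial boundary value
problem (IBVP):
\begin{gather}
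u_{tt}-u_{xx}+q(x)u=0,\quad x\in e_1\cup e_2\cup e_3,\ t>0,\label{eq}\\
u_2(a,t)=u_3(a,t),\quad \partial u_2(a,t)+\partial u_3(a,t)=0,\label{mid}\\
u(x,0)=u_t(x,0)=0,\label{ic}\\
\partial u_1(l,t)=f_1(t),\label{bc}\\
u_2(0,t)-u_1(0,t)=f_2(t),\quad u_3(0,t)=u_1(0,t),\quad
\sum_{j=1}^3\partial u_j(0,t)=0.\label{vc}
\end{gather}
Solutions are understood in the usual finite energy sense, recalled in Section
\ref{cut}. Let $\mH=L^2(\Omega)$. Let $\mH^1_0$ be the space of functions that
are continuous on $\Omega$ and belong to $H^1$ on each edge, with
$\|\phi\|_{\mH^1}^2=\|\phi'\|_{\mH}^2+\|\phi\|_{\mH}^2$.

\begin{thm}[{\cite[Theorem 1]{AEZ}}]\label{thm1}
Put $T_*=a+l$ and suppose $T\geq 2T_*$. For every
$(\phi,\psi)\in\mH^1_0\times\mH$ there are $f_1\in L^2(0,T)$ and
$f_2\in H^1_0(0,T)$ for which the IBVP \eqref{eq}--\eqref{vc} has a unique
solution $u$, and
\begin{gather}
u(\cdot,T)=\phi,\quad u_t(\cdot,T)=\psi,\label{ec}\\
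\|f_1\|_{L^2(0,T)}+\|f_2\|_{H^1(0,T)}\leq
C\,(\|\phi\|_{\mH^1}+\|\psi\|_{\mH}).\label{est}
\end{gather}
Here $C$ depends only on $q,a,l$.
\end{thm}

The key observation is that \eqref{bc} and the first equation of \eqref{vc} need
not be solved, since they can serve as definitions of $f_1$ and $f_2$. The other
two equations of \eqref{vc} express the Cauchy data of $u_1$ at the vertex in
terms of the solution on the ring. Hence a whole trajectory is determined by its
Cauchy data at the midpoint of the ring, and these can be chosen freely. We take
them to be zero before time $T_*$. After that time we copy them from a solution
with the required final state.

Section \ref{rep} treats the Cauchy problem in the plane and rewrites the IBVP
on an interval. The solution whose data are to be copied is found in Section
\ref{back}, and Theorem \ref{thm1} is proved in Section \ref{main}.

\section{Solution representations}\label{rep}

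\subsection{Solution representation in the plane}

In this subsection $q\in L^1(\bR)$ and $\lambda=1+\|q\|_{L^1(\bR)}$. The
material is standard, and we include proofs because $q$ is only integrable.

Let $S$ be the $(x,t)$-plane, a closed strip, or a closed triangle. By a
{\em wave} on $S$ we mean the restriction to $S$ of a function
\begin{equation}\label{form}
F(t+x)+G(t-x)+R(x,t),\qquad F,G\in H^1_{loc}(\bR),\ R\in C^1(\bR^2),
\end{equation}
that satisfies $u_{tt}-u_{xx}+qu=0$ inside $S$ in the sense of distributions.
Its {\em data} are $(u,u_t)$ on a horizontal line $t=c$, and $(u,u_x)$ on a
vertical line $x=c$. For any function \eqref{form} these belong to
$$\mD=H^1_{loc}(\bR)\times L^2_{loc}(\bR)$$
and depend continuously on $c$. In particular, the data of a wave on the
boundary of a strip are well defined.

Fix a horizontal or vertical line $\Gamma$. For a point $P$, let $d(P)$ be its
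distance to $\Gamma$, and let $\Delta(P)$ be the closed triangle bounded by
$\Gamma$ and the two lines of slope $\pm1$ through $P$. Its side on $\Gamma$ is
called its base. For continuous $u$ put
$$(Ku)(P)=\mp\frac12\iint_{\Delta(P)}q(x)u(x,t)\,dx\,dt,$$
with the upper sign for horizontal $\Gamma$ and the lower sign for vertical
$\Gamma$.

\begin{prop}\label{cauchy}
\

A) The operator $K$ maps $C(\bR^2)$ continuously into $C^1(\bR^2)$. The function
$Ku$ has zero data on $\Gamma$, and $(\partial_t^2-\partial_x^2)Ku=-qu$.

B) For $u^0\in C(\bR^2)$, the equation $u=u^0+Ku$ has a unique continuous
solution on each $\Delta(P)$, and hence on $\bR^2$. It satisfies
\begin{equation}\label{sup}
|u(P)|\leq 2e^{\lambda d(P)}\max_{\Delta(P)}|u^0|.
\end{equation}

C) For any data in $\mD$ on $\Gamma$ there is a wave on $\bR^2$ with these data.
Its data on any vertical line depend linearly and continuously on the given
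ones.

D) A wave on $\Delta(P)$ with zero data on the base is zero.
\end{prop}

Proof: A) For smooth $q$ and $u$ the second sentence is Duhamel's formula. Up to
sign, $(\partial_t\pm\partial_x)Ku(P)$ are then the integrals $\int qu\,dx$
along the two slanted sides of $\Delta(P)$, so they are bounded by
$\|q\|_{L^1}\max_{\Delta(P)}|u|$. All the claims follow by approximating $q$ in
$L^1$ and $u$ locally uniformly.

B) If $Q\in\Delta(P)$ then $\Delta(Q)\subset\Delta(P)$, so $K$ acts on
$C(\Delta(P))$. The integral of $e^{\lambda d}$ over any vertical section of
$\Delta(Q)$ is at most $e^{\lambda d(Q)}/\lambda$. Indeed, for horizontal
$\Gamma$ it is at most $\int_0^{d(Q)}e^{\lambda s}ds$. For vertical $\Gamma$ it
equals $2re^{\lambda(d(Q)-r)}$, where $r$ is the distance from $Q$ to the
section, and $2\lambda r\leq e^{\lambda r}$. Hence $\|K\|\leq1/2$ in the norm
$\max_{\Delta(P)}e^{-\lambda d}|u|$. Thus $I-K$ has an inverse of norm at most
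$2$.

C) Let $u^0=F(t+x)+G(t-x)$ be d'Alembert's solution for $q=0$ with the given
data, and solve $u=u^0+Ku$. By Part A, $u$ is a wave with the same data on
$\Gamma$. The functions $F,G\in H^1_{loc}(\bR)$ depend linearly and continuously
on the data, and by \eqref{sup} and Part A so does $Ku\in C^1(\bR^2)$.

D) The function $u-Ku$ has the form \eqref{form}, solves the equation with $q=0$
inside $\Delta(P)$, and has zero data on the base. By d'Alembert's formula it
vanishes on $\Delta(P)$, so $u=0$ by Part B. $\Box$

\subsection{Solution representation on the lasso}\label{cut}

Detach $e_2$ from the interior vertex. The lasso becomes the interval $[0,L]$,
$L=2a+l$, and a function on $\Omega$ becomes
$$u(x)=u_2(x)\ \mbox{ on }(0,a),\quad u(x)=u_3(2a-x)\ \mbox{ on }(a,2a),\quad
u(x)=u_1(x-2a)\ \mbox{ on }(2a,L).$$
We use this coordinate from now on. Thus $\mH=L^2(0,L)$ and
$$\mH^1_0=\{\phi\in H^1(0,L):\ \phi(0)=\phi(2a)\}.$$
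We extend $q$ by zero to $x>L$, and then evenly to $\bR$.

Condition \eqref{mid} says that the equation holds across $x=a$. The second
equation of \eqref{vc} is continuity at $x=2a$, and the third reads
\begin{equation}\label{kir}
u_x(2a+,t)=u_x(2a-,t)-u_x(0+,t).
\end{equation}
The two remaining vertex conditions are
\begin{equation}\label{con}
f_1(t)=-u_x(L,t),\qquad f_2(t)=u(0,t)-u(2a,t).
\end{equation}
Accordingly, a (finite energy) solution of the IBVP is a function
$u\in C([0,T];H^1(0,L))\cap C^1([0,T];\mH)$ that satisfies \eqref{ic}, the
second equation of \eqref{con}, and, as distributions in $t$,
\begin{equation}\label{weak}
\frac{d^2}{dt^2}\int_0^Lu\eta\,dx+\int_0^L(u_x\eta'+qu\eta)\,dx=-f_1\eta(L)
\quad\mbox{for all }\eta\in\mH^1_0.
\end{equation}

Call a continuous function on $[0,L]\times\bR$ {\em admissible} if it satisfies
\eqref{kir} and is a wave on each of the strips
$$S_r=[0,2a]\times\bR,\qquad S_1=[2a,L]\times\bR.$$

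\begin{lemma}\label{read}
An admissible function $u$ satisfying \eqref{ic} is the unique solution of the
IBVP for the controls $(f_1,f_2)\in L^2(0,T)\times H^1(0,T)$ defined by
\eqref{con}.
\end{lemma}

Proof: The regularity of $u,f_1,f_2$ follows from \eqref{form}. For
$\theta\in C_0^\infty(0,T)$, the function $y=\int u\theta\,dt$ satisfies
$y''=qy+\int u\theta''dt\in L^1$ on $(0,2a)$ and on $(2a,L)$. Multiply by $\eta$
and integrate by parts. The terms at $0$ and $2a$ cancel by \eqref{kir}, and we
obtain \eqref{weak}.

Let $z$ be the integral over $(0,t)$ of the difference of two solutions. Then
$z\in C^1([0,T];\mH^1_0)\cap C^2([0,T];\mH)$ satisfies \eqref{ic}, and
\eqref{weak} with $f_1=0$. Testing with $z_t$ gives
$\int_0^L(z_t^2+z_x^2+qz^2)\,dx=0$. Since $q\in L^1$, Sobolev's inequality gives
$\int|q|z^2\leq\int z_x^2+c\int z^2$. Hence $\|z_t\|_{\mH}^2\leq c\|z\|_{\mH}^2$,
and $z=0$ by Gronwall's inequality. $\Box$

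\section{Construction of a backward solution}\label{back}

In this section we ignore the initial conditions. We ask instead for a zero at
the point $(a,T_*)$, where the data will later be cut off.

\begin{prop}\label{backward}
Let $T=2T_*$ and $(\phi,\psi)\in\mH^1_0\times\mH$. There is an admissible
function $w$ with
$$w(\cdot,T)=\phi,\qquad w_t(\cdot,T)=\psi,\qquad w(a,T_*)=0,$$
whose data on $x=a$ depend linearly and continuously on $(\phi,\psi)$.
\end{prop}

Proof: Let $\Gamma$ be the line $t=T$. Since $q$ is even, $K$ commutes with the
reflection $x\mapsto-x$. So the solution of $u=u^0+Ku$ is even in $x$ whenever
$u^0$ is.

Extend $(\phi,\psi)$ by $(\phi(L),0)$ to $x>L$, and then evenly to $\bR$. Let
$v$ be the wave on $\bR^2$ with these data on $\Gamma$. It is even, so
$v_x(0,t)=0$, and $v_x$ has no jump at $x=2a$. Hence $v$ is admissible. It
remains to correct its value at $(a,T_*)$.

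Note that $L=T_*+a=T-l$. For $0<\ep<\min(a,l)$ let
$b(s)=\max(0,1-|s-L|/\ep)$, put
$$p^0(x,t)=2b(t+|x|)-b(t+|x-2a|)-b(t+|x+2a|),$$
and solve $p=p^0+Kp$. On each of $S_r,S_1$ the function $p^0$ has the form
$F(t+x)+G(t-x)$, so $p$ is a wave there. We have $p^0_x(0+,t)=2b'(t)$, and the
jump of $p^0_x$ at $x=2a$ is $-2b'(t)$. Thus $p^0$ satisfies \eqref{kir}. So
does $Kp$, which is even and $C^1$. Hence $p$ is admissible. Moreover $p^0=0$
for $t\geq L+\ep$, so $p$ vanishes near $\Gamma$ by \eqref{sup}.

Next, $p^0(a,T_*)=2b(L)-b(L)-b(L+2a)=1$. Since $\int|p^0(x,t)|\,dt\leq4\ep$ for
every $x$, we have $|Kp^0|\leq2\lambda\ep$ everywhere. Applying \eqref{sup} to
the equation $p-p^0=Kp^0+K(p-p^0)$ gives
$$|p(a,T_*)-1|\leq4\lambda\ep\,e^{\lambda T_*}.$$
Fix $\ep$, depending only on $q,a,l$, so that the right side is less than $1$.
Then
$$w=v-\frac{v(a,T_*)}{p(a,T_*)}\,p$$
has the required values. Since $p$ does not depend on $(\phi,\psi)$, the last
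assertion follows from Proposition \ref{cauchy}C. $\Box$

\section{Exact controllability via sidewise Cauchy problems}\label{main}

{\bf Proof of Theorem \ref{thm1}.} Suppose first that $T=2T_*$, and take $w$
from Proposition \ref{backward}. Let $\chi$ be the indicator function of
$(T_*,\infty)$. Because $w(a,T_*)=0$, the pair
\begin{equation}\label{d1}
\big(\chi(t)\,w(a,t),\ \chi(t)\,w_x(a,t)\big)
\end{equation}
belongs to $\mD$. Using Proposition \ref{cauchy}C, define $u$ on $S_r$ as the
wave with data \eqref{d1} on $x=a$. Then define $u$ on $S_1$ as the wave whose
data on $x=2a$ are
\begin{equation}\label{d2}
\big(u(2a-,t),\ u_x(2a-,t)-u_x(0+,t)\big).
\end{equation}
By construction $u$ is admissible. We claim (see Figure \ref{cones}) that
\begin{equation}\label{cone}
u=0\ \mbox{ for }t\leq T_*-|x-a|,\qquad u=w\ \mbox{ for }t\geq T_*+|x-a|.
\end{equation}
On $S_r$ this is Proposition \ref{cauchy}D for the line $x=a$, applied to $u$
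and to $u-w$. It follows that the pair \eqref{d2} vanishes for $t<T_*-a$. Since
$w$ is continuous and satisfies \eqref{kir}, it also follows that \eqref{d2}
equals $(w(2a,t),w_x(2a+,t))$ for $t>T_*+a$. Proposition \ref{cauchy}D for the
line $x=2a$ now gives \eqref{cone} on $S_1$.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[x=0.8cm,y=0.8cm]
\fill[black!10] (0,0)--(0,2)--(1.5,3.5)--(5,0)--cycle;
\fill[black!10] (0,7)--(0,5)--(1.5,3.5)--(5,7)--cycle;
\draw (0,0) rectangle (5,7);
\draw (0,2)--(5,7);
\draw (0,5)--(5,0);
\draw[dashed] (1.5,0)--(1.5,7);
\draw (3,0)--(3,7);
\fill (1.5,3.5) circle (0.07);
\node at (0.75,0.9) {\small $u=0$};
\node at (0.75,6.1) {\small $u=w$};
\node[below] at (0,0) {$0$};
\node[below] at (1.5,-0.08) {$a$};
\node[below] at (3,0) {$2a$};
\node[below] at (5,0) {$L$};
\node[left] at (0,3.5) {$T_*$};
\node[left] at (0,7) {$2T_*$};
\end{tikzpicture}
\caption{The two regions of \eqref{cone} in the $(x,t)$-plane.}\label{cones}
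\end{center}
\end{figure}

For $0\leq x<L$ we have $|x-a|<T_*$. So by \eqref{cone}, $u=0$ near $(x,0)$ and
$u=w$ near $(x,T)$, which proves \eqref{ic} and \eqref{ec}. Define $f_1,f_2$ by
\eqref{con}. By Lemma \ref{read}, $u$ is the unique solution of the IBVP for
these controls. Also $f_2(0)=0$ and $f_2(T)=\phi(0)-\phi(2a)=0$, so
$f_2\in H^1_0(0,T)$.

Multiplication by $\chi$ is continuous on the subspace of $\mD$ where the first
component vanishes at $T_*$. Hence the pair \eqref{d1} depends linearly and
continuously on $(\phi,\psi)$. By Proposition \ref{cauchy}C, so do the data of
$u$ on $x=0$ and $x=2a$, and then those on $x=L$. Thus
$(\phi,\psi)\mapsto(f_1,f_2)$ is a continuous linear map from $\mH^1_0\times\mH$
to $L^2(0,T)\times H^1_0(0,T)$, determined by $q,a,l$. This is \eqref{est}.

Finally, let $T>2T_*$. The function $u$ just constructed vanishes for $t\leq0$
by \eqref{cone}. Hence its translate $u(x,t-T+2T_*)$ is admissible and satisfies
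\eqref{ic} and \eqref{ec}. Its controls are the previous ones, delayed by
$T-2T_*$ and extended by zero. They have the same norms, so \eqref{est} holds
with the same $C$. $\Box$

\medskip
{\bf Remark 1.} For a fixed $T>2T_*$ the pulse $p$ is unnecessary. One can take
for $w$ the even wave $v$ with the given data at time $T$, and for $\chi$ a
smooth function equal to $0$ for $t\leq T_*$ and to $1$ for $t\geq T-T_*$. The
pulse serves only to reach $T=2T_*$, and with it a constant independent of $T$.

\begin{thebibliography}{99}

\bibitem{ADJL} K. Ammari, A. Duca, R. Joly and K. Le Balc'h, The graph geometric
control condition, arXiv:2503.18864 (2025).

\bibitem{AE} S. Avdonin and J. Edward, Exact controllability for wave equation
on general metric graphs with non-smooth controls, {\em Appl. Math. Optim.}
{\bf 92} (2025), no. 2; see also arXiv:2301.10269.

\bibitem{AEL} S. Avdonin, J. Edward and G. Leugering, Controllability for the
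wave equation on graph with cycle and delta-prime vertex conditions,
{\em Evol. Equ. Control Theory} {\bf 12} (2023), 1542--1558.

\bibitem{AEZ} S. Avdonin, J. Edward and Y. Zhao, Shape, velocity, and exact
controllability for the wave equation on a graph with cycle,
{\em Algebra i Analiz} {\bf 35} (2023), no. 1, 3--32. Statement numbers refer to
the arXiv version of October 2022.

\bibitem{AI} S. Avdonin and S. Ivanov, {\em Families of Exponentials}, Cambridge
University Press, 1995.

\bibitem{AZ1} S. Avdonin and Y. Zhao, Exact controllability of the 1-D wave
equation on finite metric tree graphs, {\em Appl. Math. Optim.} {\bf 83} (2021),
2303--2326.

\bibitem{AZ2} S. Avdonin and Y. Zhao, Exact controllability of the wave equation
on graphs, {\em Appl. Math. Optim.} {\bf 85} (2022).

\bibitem{Ci} M. Cirin\`a, Boundary controllability of nonlinear hyperbolic
systems, {\em SIAM J. Control} {\bf 7} (1969), 198--212.

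\bibitem{DZ} R. D\'ager and E. Zuazua, {\em Wave Propagation, Observation and
Control in 1-d Flexible Multi-structures}, Springer, Berlin, 2006.

\bibitem{GL} Q. Gu and T. Li, Exact boundary controllability for quasilinear
wave equations in a planar tree-like network of strings,
{\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} {\bf 26} (2009), 2373--2384.

\bibitem{LRW} G. Leugering, C. Rodriguez and Y. Wang, Nodal profile control for
networks of geometrically exact beams, {\em J. Math. Pures Appl.} {\bf 155}
(2021), 111--139.

\bibitem{LY} T. Li and L. Yu, Contr\^olabilit\'e exacte fronti\`ere pour les
\'equations des ondes quasi lin\'eaires unidimensionnelles,
{\em C. R. Acad. Sci. Paris, Ser. I} {\bf 337} (2003), 271--276.

\bibitem{PR} N. Petit and P. Rouchon, Flatness of heavy chain systems,
{\em SIAM J. Control Optim.} {\bf 40} (2001), 475--495.

\end{thebibliography}

\end{document}
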